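\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{Quenched Complexity of Stable Minima for the Empirical Risk of Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the typical number of stable local minima of the empirical risk of generalized linear models with Gaussian data, in the proportional regime. For every smooth loss with bounded derivatives and every sample ratio, the \emph{quenched complexity} of these minima exists, is deterministic, and is given by a variational formula. We assume neither replica symmetry nor convexity. The formula maximizes an annealed complexity over the planted models that satisfy an entropy inequality. It follows from a general principle: every structure found in a typical Gaussian matrix can be planted almost undetectably, in every large dimension.
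\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A non-convex empirical risk can have exponentially many local minima when the number of samples is proportional to the dimension. For generalized linear models, Maillard, Ben Arous and Biroli \cite{MBB} used the Kac-Rice formula to compute the growth rate of the \emph{mean} number of critical points, or annealed complexity. Their approach has since been extended to local minima and multi-index models, and used to find regimes in which the landscape is trivial \cite{AMS,MS,MBoB}.

When the landscape is rough, the mean is in general dominated by rare data sets. The quantity that describes an actual data set is the quenched complexity, the growth rate of the \emph{typical} count. A replica-symmetric prediction for it was derived in \cite{MBB}, following \cite{Ros}. To our knowledge there is no rigorous counterpart, and even the existence of a growth rate has not been established. For spherical spin glasses too, the published computations concern cases in which the two complexities coincide, as in \cite{Sub1}; see the discussion in \cite{MW}. There has been much recent progress on free energies, for the perceptron \cite{OA} and for non-convex vector spin glasses \cite{Ho,CHI}. Those Hamiltonians are Gaussian, or depend on the data matrix only through its product with the configuration. Criticality constrains the matrix and its transpose together, in a non-linear way. We know of no reduction to these results, and we do not use them.

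Here we determine the quenched complexity of stable minima. The idea is that an annealed count becomes exact once it prescribes everything that can be computed from a minimum by finitely many products with the data matrix. The descriptions that occur in a typical landscape are then selected by an entropy inequality in which the dimension does not appear.

The proof builds on several earlier ideas. Quiet planting comes from \cite{AC,KZ}. Gaussian conditioning along an iteration is due to Bolthausen \cite{Bol}, and was combined with moment computations in \cite{DS}. The insensitivity of nearly orthogonal replicas to the disorder underlies the TAP approach of \cite{Sub2,CPS}. The dominance of tree diagrams among equivariant polynomials appears in \cite{MWe,JP}. Our limit objects are those of action convergence \cite{BS}. Our cost functional is a Gaussian analogue of Bowen's $f$-invariant \cite{Bow}, and the question of which structures are typical was studied for sparse graphs in \cite{BBS}.

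\subsection{Main results}

Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\RR^n$, with $m/n\to\alpha>0$, and let $x^\star\in\mathbb S^{n-1}$. We consider
\[
L(x)=\frac1m\sum_{\mu=1}^m\ell(y_\mu,y^\star_\mu),\qquad y_\mu=\xi_\mu\cdot x,\quad y_\mu^\star=\xi_\mu\cdot x^\star,\quad x\in\mathbb S^{n-1}.
\]
The loss $\ell$ is $\mathcal C^3$, with bounded derivatives of orders one to three. Primes refer to its first argument. This covers the functions $L_1$ and $L_2$ of \cite{MBB}, namely $\ell=\phi(y)$ and $\ell=\frac12[\phi(y)-\phi(y^\star)]^2$, for activations such as the hyperbolic tangent, the arctangent and the sigmoid. Put $d^-=\inf\ell''\le0$ and $t=m^{-1}\sum_\mu y_\mu\ell'(y_\mu,y^\star_\mu)$. Fix an open set $\mathcal O\subseteq\RR^2$ of values of the loss and of the overlap.

\begin{defn}\label{def:stable}
A point $x$ is \emph{$\delta$-stable} if $(L(x),x\cdot x^\star)$ is at distance at least $\delta$ from the complement of $\mathcal O$, and if for every set $S$ of at most $\delta m$ samples
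\begin{equation}\label{eq:stable}
\frac1m\sum_\mu d^S_\mu\,(\xi_\mu\cdot v)^2\ge(t+\delta)|v|^2\qquad\text{for all }v\perp x.
\end{equation}
Here $d^S_\mu=d^-$ on $S$, and $d^S_\mu=\ell''(y_\mu,y^\star_\mu)$ elsewhere. We denote by $\mathrm{Min}_n(\delta)$ the number of $\delta$-stable critical points.
\end{defn}

For $S=\emptyset$, eq.~\eqref{eq:stable} says that the Riemannian Hessian is at least $\delta$. We ask that this survive the corruption of a few samples. Such minima have strongly convex basins of macroscopic size, like the wells of \cite{HS}.

We denote by $\mu_G$ the standard Gaussian measure in any dimension, and by $H(\cdot|\cdot)$ the relative entropy. ``Algebra'' means $\sigma$-algebra. For a real variable $z$ and an algebra $\cF$ we put $D(z|\cF)=\EE\,H(\mathrm{Law}(z|\cF)\,|\,\mu_G)$.

\begin{defn}
A \emph{system} consists of a standard probability space $\Omega$, a bounded self-adjoint operator $T$ on $L^2(\Omega)$, a real variable $s$, and a variable $b$ that splits $\Omega$ into two events $X,M$ with $\PP(M)=\alpha\PP(X)$. An algebra $\cB$ is \emph{invariant} if $T$ preserves $L^2(\cB)$.

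A system also carries an invariant algebra $\cG$ containing $b$ and $s$, and \emph{noise} variables $w_1,w_2,\dots$ Each $w_j$ is standard Gaussian and independent of the invariant algebra generated by $\cG,w_1,\dots,w_{j-1}$. A \emph{factor} is an invariant algebra $\cB\subseteq\cG$ containing $b$.
\end{defn}

One should think of $X$ as the coordinates, $M$ as the samples and $T$ as the data. When $0<\|s\one_X\|_2<\infty$ we set
\begin{equation}\label{eq:dict}
\begin{gathered}
x=\frac{s\one_X}{\|s\one_X\|_2},\quad x^\star=\frac{\one_X}{\|\one_X\|_2},\quad y=Tx,\quad y^\star=Tx^\star,\quad d=\ell''(y,y^\star),\\
u=\one_M\ell'(y,y^\star),\qquad t=\EE[yu|M],\qquad r=\frac{\one_XTu}{\PP(M)}-tx .
\end{gathered}
\end{equation}
The loss is $\EE[\ell(y,y^\star)|M]$, the overlap is $\la x,x^\star\ra$ and the gradient is $r$. Stability is defined as in Definition~\ref{def:stable}, with $\EE[d^S(Tv)^2|M]$ on the left of eq.~\eqref{eq:stable}, for events $S$ with $\PP(S|M)\le\delta$ and for $v\perp x$ supported on $X$.

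\begin{defn}
An \emph{exploration} over a factor $\cB$ is a sequence of orthonormal \emph{queries} $e_1,\dots,e_J$, orthogonal to $L^2(\cB)$. Their \emph{innovations} $\zeta_j$ are defined by
\begin{equation}\label{eq:innov}
Te_j=\zeta_j+\sum_{i<j}\la\zeta_i,e_j\ra e_i ,
\end{equation}
so that $\zeta_j\perp e_i$ for $i<j$. Each $e_j$ must be measurable for the algebra $\cF_j$ generated by $\cB,s,\zeta_1,\dots,\zeta_{j-1}$ and a finite initial segment of the noise, which may grow with $j$. With $\beta_j=\la\zeta_j,e_j\ra$, the \emph{cost} of the exploration is
\begin{equation}\label{eq:cost}
D(s|\cB)+\sum_{j=1}^J\Big[D(\zeta_j|\cF_j)-\frac{\beta_j^2}4\Big].
\end{equation}
We denote by $I(\cB)$ the supremum of these costs. An exploration \emph{over $\emptyset$} is defined in the same way, with $\cB$ generated by $b$ and no orthogonality to $L^2(\cB)$ required. This defines $I(\emptyset)$.
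\end{defn}

\begin{defn}\label{def:planting}
A \emph{planting} $\pi$ is the joint law of the variables of an exploration over $\emptyset$, of finite cost $I(\pi)$, in which each $e_j$ is a bounded Lipschitz function of the variables generating $\cF_j$.

Its \emph{completion} $(\Omega_\pi,T_\pi)$ is the following system. Adjoin new independent standard Gaussians $w_0,w_1,\dots$, and continue the exploration indefinitely, each new innovation being a new independent standard Gaussian. Choose the queries so that they form a basis of $L^2$ of all these variables, and define $T_\pi$ by eq.~\eqref{eq:innov}. The invariant algebra $\cG$ is generated by $w_0$ and the variables of $\pi$.

The \emph{defect} of $\pi$ is $\defect(\pi)=I(\pi)-\inf_\cB I(\cB)$, where $\cB$ ranges over the factors of $\Omega_\pi$.
\end{defn}

A planting is thus a law on a finite-dimensional space. One chooses freely the law of $s$ given $b$, the functions $e_j$ and the conditional laws of the $\zeta_j$, subject to the orthogonality relations. Lemma~\ref{lem:plant} shows that $T_\pi$ is bounded and that the completion does not depend on the choice of basis. The defect is the largest part of the cost that can be saved by taking a substructure as given.

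\begin{theorem}[The quenched complexity of stable minima]\label{thm:main}
Given:
\begin{itemize}
\item $\mathcal P(\delta,\eta,\eps)$, the set of plantings with $\defect(\pi)\le\eps$ whose completion is $\delta$-stable and satisfies $\|r\|_2\le\eta$ and $\|T_\pi\|\le3$,
\item $\mu_\alpha[\nu]$, the limiting spectral law of $m^{-1}\sum_\mu d_\mu\xi_\mu\xi_\mu^\intercal$ for deterministic bounded $d_\mu$ with limiting empirical law $\nu$ \cite{SB},
\item $\kappa(\pi)=\int\ln|\lambda-t|\,\mu_\alpha[\nu](\mathrm d\lambda)$, where $\nu$ is the law of $d$ given $M$ in $\Omega_\pi$,
\end{itemize}
define, with $\sup\emptyset=-\infty$,
\begin{equation}\label{eq:formula}
\Sigma=\lim_{\delta\downarrow0}\ \limsup_{\eta\downarrow0}\ \lim_{\eps\downarrow0}\ \sup_{\pi\in\mathcal P(\delta,\eta,\eps)}\big[\kappa(\pi)-\ln\eta-(1+\alpha)I(\pi)\big].
\end{equation}
Then:
\begin{itemize}
\item[(i)] for all $a>\Sigma$ and all $\delta>0$, $\PP[\mathrm{Min}_n(\delta)\ge e^{na}]\to0$;
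\item[(ii)] for all $a<\Sigma$ there is $\delta>0$ such that $\PP[\mathrm{Min}_n(\delta)\ge e^{na}]\to1$.
\end{itemize}
\end{theorem}

\paragraph{A note on the annealed formula}
Take $\ell=\phi(y)$ and the two queries $e_1=x$, $e_2=u/\|u\|_2$. Let $y$ have law $\nu$ on $M$, and put $V=\int\phi'^2\mathrm d\nu$. Let $\zeta_2$ be centered Gaussian on $X$ with variance $\alpha\eta^2/V$, so that $\|r\|_2=\eta$, and let all other conditional laws be standard Gaussian. The bracket in eq.~\eqref{eq:formula} is then
\[
\frac{1+\ln\alpha}2-\frac12\ln V+\kappa-\alpha H(\nu|\mu_G)+O(\eta^2),
\]
which is the annealed functional of \cite[Theorem 1]{MBB}. The quenched formula allows longer explorations, and keeps only those with vanishing defect.

\medskip
We turn to the general principle. Let $N=n+m$, and let $W$ be an $N\times N$ GOE matrix, with density proportional to $e^{-N\|W\|_\HS^2/4}$. We identify the data with the block $M\times X$ of $\sqrt NW$, where now $X=\{1,\dots,n\}$ and $M$ is its complement. By rotation invariance we take $x^\star$ to be a constant vector. We give $\{1,\dots,N\}$ its uniform probability measure, so that $\la\cdot,\cdot\ra$, $\|\cdot\|_p$ and the average $\la\cdot\ra$ are normalized. For $T=W$, eq.~\eqref{eq:dict} then describes $L$ at the point of the sphere in the direction of $s\one_X$.

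A \emph{program} is a Lipschitz function, bounded by $1$, of $b$, $s$, finitely many $w_j$, and finitely many variables $Tf$ with $f$ an earlier program. We enumerate as $f_1,f_2,\dots$ the programs built from a countable, locally uniformly dense set of such functions. They can be evaluated on a vector $s$ and a symmetric matrix $A$, with independent standard Gaussian vectors as noise. Random pairs $(s,A)$ with $\|A\|\le3$ \emph{converge} to a system $\Omega$ if $\Omega$ is generated by the programs and $\EE\Delta(s,A)\to0$, where
\begin{equation}\label{eq:Delta}
\Delta(s,A)=\EE_w\sum_j2^{-j}\big|\la f_j(s,w,A)\ra-\EE_\Omega f_j\big| .
\end{equation}
We write $H[\,\cdot\,]$ for the relative entropy of a family of random vectors and one random matrix with respect to independent standard Gaussian vectors and a GOE matrix. Each planting defines an explicit \emph{planted matrix} in every dimension, see eq.~\eqref{eq:recipe}.

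\begin{theorem}[Typical structures can be planted quietly]\label{thm:quiet}\leavevmode
\begin{itemize}
\item[(a)] The planted matrix $A$ of any planting $\pi$ satisfies $\limsup_N N^{-1}H[A]\le\defect(\pi)$.
\item[(b)] Let $(s,A)$ converge to $(\Omega,T)$ along a subsequence. Assume that $A$ has density at most $N^2$ with respect to the GOE, and that $H[s,A]\le N(C+o(1))$. Then for every $\eps>0$ there is a planting with $I(\pi)\le C$ and $\defect(\pi)\le\eps$ whose completion can be defined on $\Omega$, with the same $b$ and $s$, so that $\|(T-T_\pi)f\|_2\le\eps\|f\|_2$ on $L^2(\Omega_\pi)$.
\end{itemize}
\end{theorem}

Part (b) starts from one subsequence of dimensions, while part (a) holds for all of them. This is why limits exist. We deduce Theorem~\ref{thm:main} in Section~\ref{sec:main} and prove Theorem~\ref{thm:quiet} in Section~\ref{sec:quiet}. Three lemmas are proved in Appendix~\ref{app}.

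\subsection{Conclusion and perspectives}

Theorem~\ref{thm:main} holds whatever the pattern of replica symmetry breaking. It also decides at which loss values and overlaps stable minima exist: they typically do if $\Sigma>-\infty$, in which case $\Sigma\ge0$, and they typically do not otherwise.

Two limitations should be stated. First, we count stable minima, whereas the predictions of \cite{MBB} concern all critical points. Theorem~\ref{thm:quiet} applies to approximate critical points of any index, but we use eq.~\eqref{eq:stable} to turn these into exact ones. Saddles, marginal minima and minima that a few samples can destabilize are therefore not counted. Second, eq.~\eqref{eq:formula} is an infinite-dimensional problem, which we do not solve for specific activations. It remains open to find when it reduces to a replica-symmetric formula.

\section{Proof of Theorem~\ref{thm:main} for the quenched complexity}\label{sec:main}

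We write $f\otimes g$ for the operator $v\mapsto\la g,v\ra f$, and $\|A\|_\square=\sup_{\|v\|_\infty\le1}\|Av\|_1\le\|A\|$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

We use Gaussian concentration and Talagrand's inequality $W_2(\nu,\mu_G)^2\le2H(\nu|\mu_G)$ \cite{Tal}. The latter couples any $A$ with a GOE matrix so that $\EE\|A-W\|_\HS^2\le4H[A]/N$. We also use that an event of $\nu$-probability $1-o(1)$ and $\nu'$-probability $p$ forces $H(\nu|\nu')\ge(1-o(1))\ln(1/p)-\ln2$.

\subsection{Limit systems}

A \emph{realization} of a system by random pairs $(s,A)$, with $\|A\|$ bounded w.h.p., assigns a random vector $f_N$ to each $f\in L^2(\Omega)$, as follows.
\begin{itemize}
\item Joint empirical laws converge in $W_2$ to the joint laws in $\Omega$.
\item If $f$ is bounded, then $f_N$ is uniformly bounded and $\|Af_N-(Tf)_N\|_1\to0$.
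\item Bounded Lipschitz functions of $(b,s)$ are realized by themselves, up to $o(1)$. The noise is realized by standard Gaussian vectors independent of $(s,A)$.
\end{itemize}
Convergent pairs realize their limit: approximate each $f$ by linear combinations of programs, with an accuracy that improves slowly with $N$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\|s\|_2\le2$ and $\|A\|\le2+o(1)$. Along a subsequence, and after conditioning on an event of probability at least $1/N$, the pair $(s,A)$ converges to a system with $\|T\|\le2$.
\end{lemma}

\begin{proof}
Each $\la f_j\ra$ is $O(N^{-1/2})$-Lipschitz in the noise, so it concentrates around $\EE_w\la f_j\ra$. The sequence of these means lies in a compact space. Take a point in the support of a subsequential limit of its law, and condition on slowly shrinking neighborhoods of this point. The joint empirical law of $b,s,w$ and all the $f_j,Af_j$ then converges, which defines $\Omega$.

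Let $Tf_j$ be the limit of $Af_j$. By Fatou's lemma $T$ extends to a linear operator of norm at most $2$. It is symmetric because $\la f_i,Af_j\ra$ converges. Let $\cG$ be generated by the programs that use no noise. The required independence of the noise is inherited from finite $N$.
\end{proof}

\subsection{The planted matrices}\label{sec:planted}

We treat two cases together. In the \emph{absolute case} we start from a planting. The \emph{seed} is the collection of its variables, and $Y$ denotes $s$ together with the noise that it uses.

In the \emph{relative case} we start from an exploration of finite cost over a factor $\cB$, and from a finite $\cB$-measurable partition $\rho$ refining $b$. Let $P_\rho$ be the conditional expectation given $\rho$. The seed is $(\rho,s,(e_j,\zeta_j)_{j\le J})$. We complete it as in Definition~\ref{def:planting}, except that the operator equals $P_\rho TP_\rho$ on $L^2(\rho)$ and the queries form a basis of the complement of $L^2(\rho)$.

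In both cases let $c$ be the cost, $(\Omega',T')$ the completion, and $g_j=\zeta_j-\beta_je_j$. At each site $i\le N$ draw an independent copy of the exploration, conditioned on $b=b_i$. Orthonormalize the indicators of the cells of $\rho$, if any, and then the vectors $e_1,\dots,e_J$, with arbitrary choices in degenerate cases. This gives vectors $\hat e_j$. Let $\Pi_j$ be the projection orthogonal to the indicators and to $\hat e_1,\dots,\hat e_j$. With independent $h_j\sim\mathcal N(\beta_j,2/N)$ and an independent GOE matrix $W$, set
\begin{equation}\label{eq:recipe}
A=A_\rho+\sum_{j\le J}\big[h_j\,\hat e_j\otimes\hat e_j+\hat e_j\otimes\Pi_jg_j+\Pi_jg_j\otimes\hat e_j\big]+\Pi_JW\Pi_J .
\end{equation}
Here $A_\rho=0$ in the absolute case. In the relative case $A_\rho$ is the copy of $P_\rho TP_\rho$ on the span of the indicators.

\begin{lemma}[Planted matrices]\label{lem:plant}\leavevmode
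\begin{itemize}
\item[(i)] The pair $(s,A)$ realizes $\Omega'$, with $\|Af_N-(T'f)_N\|_2\to0$ for all $f\in L^2(\Omega')$. W.h.p.\ $\|A\|\le2\|T'\|+3$.
\item[(ii)] In the absolute case $H[Y,A]\le N(c+o(1))$. In the relative case $\EE H(\mathrm{Law}(s|A,\rho_N)|\mu_G)\le N(c+o(1))$.
\item[(iii)] In the absolute case, if sets $G(A)$ contain $s$ w.h.p., then $\mu_G(G(A))\ge e^{-N(c+o(1))}$ w.h.p.
\end{itemize}
\end{lemma}

\begin{proof}
Define a reference law by making $s$ and the $g_j$ independent standard Gaussians and centering the $h_j$. The $e_j$ remain the same functions of the past, with $\zeta_j=g_j+\beta_je_j$. Under this law, eq.~\eqref{eq:recipe} reveals a GOE matrix one row at a time in an adapted basis. So $A-A_\rho$ is a GOE matrix on the complement of the indicators, independent of $s$ and the noise.

Each $g_j$ contributes $D(g_j|\cF_j)=D(\zeta_j|\cF_j)-\beta_j^2/2$ per site to the relative entropy, and each $h_j$ contributes $N\beta_j^2/4$. The total is $N(c+o(1))$, so (ii) follows from data processing and the chain rule. By the law of large numbers the log-likelihood ratio is $N(c+o(1))$ w.h.p., and (iii) follows by a change of measure.

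By the first paragraph, running eq.~\eqref{eq:recipe} through $J'>J$ steps of the completion only samples $\Pi_JW\Pi_J$ in another way. The joint law of the seed, the noise and $A$ is unchanged. Let $J'\to\infty$ slowly. By the law of large numbers, $\hat e_j-e_j\to0$ and $\Pi_jg_j-g_j\to0$, so $Ae_j-(T'e_j)_N\to0$ in $L^2$ for each $j$. Since $\|A\|$ is bounded, $T'$ is bounded and the convergence extends to all $f$. Finally $\|A-\Pi_JW\Pi_J\|\le2\|T'\|+o(1)$.
\end{proof}

\subsection{From approximate to exact minima}

Below, $\delta_0>0$ is a number smaller than all the stability parameters in use. For a point of the sphere, or for a system, let $\nu$ be the law of $d$ on $M$ and put
\[
\bar\kappa=\int\ln\max(\lambda-t,\delta_0)\,\mu_\alpha[\nu](\mathrm d\lambda).
\]
This is uniformly continuous in $(\nu,t)$ on the relevant compact set. We write $o_\eta(1)$ for quantities that vanish as $\eta\to0$ at fixed stability parameters.

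\begin{lemma}[Local geometry]\label{lem:geom}
Fix $\delta>0$.
\begin{itemize}
\item[(i)] There is $\theta>0$ such that, if $\|T\|\le10$ and $(x,T)$ is $\delta$-stable, then every $(x',T')$ with $\|x-x'\|_2+\|T-T'\|\le\theta$ is $\delta/2$-stable. Moreover $r$, $t$ and $d$ are Lipschitz in $(x,T)$.
\item[(ii)] For $\eta$ small, the following holds w.h.p.\ for $W$. Every $\delta$-stable point with $\|r\|_2\le\eta$ is within $O(\eta)$ of a $\delta/2$-stable critical point. For each such critical point $x_0$, let $C_\eta(x_0)$ be the set of points with $\|r\|_2\le\eta$ in a ball of small radius $\theta'(\delta)$ around $x_0$. These sets are disjoint, have diameter $O(\eta)$, and have normalized spherical measure
\begin{equation}\label{eq:volume}
\exp\big\{n[\ln\eta-\bar\kappa(x_0)+o_\eta(1)]\big\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Lipschitz bounds are immediate from eq.~\eqref{eq:dict}. By Chebyshev's inequality, $d'\ge d-\sqrt\theta$ outside a set of measure $O(\theta)$. We add this set to $S$. Replacing $v\perp x'$ by its projection on $x^\perp$ costs $O(\theta)$.

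(ii) Use the chart $v\mapsto(x+v)/|x+v|$, with $v\perp x$. The Euclidean Hessian in this chart differs from the Riemannian one by $O(|v|)$ in norm. By (i), $L$ is therefore strongly convex in a ball whose radius depends only on $\delta$. This gives the existence, diameter and disjointness statements.

The gradient is a diffeomorphism on this ball, and the Jacobian of the chart is $e^{O(n|v|^2)}$. The volume of the unit ball of $\RR^{n-1}$ and the area of $\mathbb S^{n-1}$ agree up to a factor $e^{o(n)}$. So eq.~\eqref{eq:volume} follows by a change of variables, provided that $n^{-1}\ln\det\mathrm{Hess}\,L=\bar\kappa+o(1)$ uniformly over stable points.

For fixed $(d_\mu)$ and $t$, the spectral average of $\ln\max(\lambda-t,\delta_0)$ is $O(1/n)$-Lipschitz in the data on $\{\|W\|\le3\}$. It thus concentrates at speed $n^2$, around a value that is uniformly close to $\bar\kappa$ by \cite{SB} and compactness. A union bound over a net of $e^{O(n)}$ values of $((d_\mu),t)$ concludes.
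\end{proof}

The next lemma is proved in Appendix~\ref{app:hess}.

\begin{lemma}[The planted Hessian]\label{lem:hess}
For each $\delta>0$ there is $\delta'>0$ with the following property. If $\Omega_\pi$ is $\delta$-stable and $\|T_\pi\|\le3$, then the planted pair $(s,A)$ is $\delta'$-stable w.h.p. Moreover $\mu_\alpha[\nu]$ is supported in $[t+\delta,\infty)$, so that $\kappa(\pi)=\bar\kappa$.
\end{lemma}

\subsection{The upper bound}

Suppose that $\PP[\mathrm{Min}_n(\delta)\ge e^{na}]$ is bounded below along a subsequence. We show that $a\le\Sigma$. Fix a small $\eta$. By the pigeonhole principle there is a number $\kappa_0$ such that, with probability bounded below along a further subsequence, at least $e^{na-O(1)}$ of these minima have $|\bar\kappa-\kappa_0|\le\eta$. Let $A$ be $W$ conditioned on this event, on $\|W\|\le2+o(1)$, and on the event of Lemma~\ref{lem:geom}.

Draw $s$ from $\mu_G$, conditioned on $x$ lying in the union of the corresponding sets $C_\eta(x_0)$. The law of $(s,A)$ is invariant under the rotations of $\RR^X$ that fix $x^\star$. Hence the empirical law of $s$ on $X$ is w.h.p.\ $W_2$-close to a Gaussian law with second moment $1$. Condition on this and on $\|s\|_2\le2$, and apply Lemma~\ref{lem:compact}. By eq.~\eqref{eq:volume}, the hypotheses of Theorem~\ref{thm:quiet}(b) hold with
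\[
(1+\alpha)C=\kappa_0-a-\ln\eta+o_\eta(1).
\]

The loss, the overlap, $t$ and $\nu$ converge to their values in $\Omega$. Also $\|r\|_2\le\eta$ in $\Omega$, by Fatou's lemma. The sampled points are $\delta/2$-stable, and we claim that $\Omega$ is $\delta/4$-stable. Realize a bounded $v\perp x$ and an event $S$, and add to $S$ the sites where $|Av_N|>R$. Their proportion is $O(R^{-2})$, and their contribution to eq.~\eqref{eq:stable} is non-positive since $d^-\le0$. Letting $N\to\infty$ and then $R\to\infty$ proves the claim.

For all small $\eps$, Theorem~\ref{thm:quiet}(b) and Lemma~\ref{lem:geom}(i) now give a planting in $\mathcal P(\delta/8,\eta+\eta^2,\eps)$ with $I(\pi)\le C$. By Lemma~\ref{lem:hess} it has $\kappa(\pi)=\kappa_0+o_\eta(1)$. Its bracket in eq.~\eqref{eq:formula} is at least $a-o_\eta(1)$, so $\Sigma\ge a$.

\subsection{The lower bound}

Let $a<a'<\Sigma$. There is $\delta$ such that, for arbitrarily small $\eta$ and all $\eps$, some $\pi\in\mathcal P(\delta,\eta,\eps)$ has bracket larger than $a'$. Take $\delta'$ from Lemma~\ref{lem:hess}, then $\eta$ small, then $\eps$ small.

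Let $G(A)$ be the set of $s$ that are $\delta'$-stable for $A$, with $\|r\|_2\le\eta+\eta^2$ and $|\bar\kappa-\kappa(\pi)|\le\eta$. By Lemmas~\ref{lem:plant} and~\ref{lem:hess}, the planted matrix belongs w.h.p.\ to
\[
\mathcal E=\big\{A:\ \|A\|\le9,\ \mu_G(G(A))\ge e^{-N(I(\pi)+\eta)}\big\}.
\]
By Theorem~\ref{thm:quiet}(a), $\PP[W\in\mathcal E]\ge e^{-N(\eps+o(1))}$. By Gaussian concentration, $W$ is then w.h.p.\ within Hilbert-Schmidt distance $3\sqrt\eps$ of some $A\in\mathcal E$.

By Lemma~\ref{lem:geom}(i), all points of $G(A)$ are $\delta'/2$-stable for $W$, with $\|r\|_2\le\eta+2\eta^2$ and $|\bar\kappa-\kappa(\pi)|\le2\eta$. By Lemma~\ref{lem:geom}(ii), they are covered by sets $C_{\eta+2\eta^2}(x_0)$, each of measure $e^{n[\ln\eta-\kappa(\pi)+o_\eta(1)]}$. Thus $\mathrm{Min}_n(\delta'/4)\ge e^{n(a'-o_\eta(1))}\ge e^{na}$ w.h.p. This ends the proof of Theorem~\ref{thm:main}.\qed

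\section{Quiet planting and the proof of Theorem~\ref{thm:quiet}}\label{sec:quiet}

\subsection{Three tools}\label{sec:tools}

\paragraph{The cost bounds the entropy}
In a realization, we call $f$ \emph{diffuse} if $\la f_N,v\ra\to0$ for every unit vector $v$ that is conditionally independent of the realization given $A$. We denote the Shannon entropy by $\Ent$. The following lemma is proved in Appendix~\ref{app:cost}.

\begin{lemma}\label{lem:cost}\leavevmode
\begin{itemize}
\item[(i)] If $(s,A)$ realizes $\Omega$, then $\liminf N^{-1}H[s,A]\ge I(\emptyset)$. Moreover $I(\emptyset)$ is the supremum of the costs of the plantings obtained by exploring $\Omega$, when it is finite.
\item[(ii)] Suppose that every $f\perp L^2(\cB)$ is diffuse, and let $c<I(\cB)$. There is a finite $\cB$-measurable partition $\rho$ such that, for any number $k$ of conditionally independent copies of the realization given $A$,
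\[
H[s^1,\dots,s^k,A]+\Ent(\rho^1_N,\dots,\rho^k_N)\ge kNc-o(N).
\]
\end{itemize}
\end{lemma}

\paragraph{Rigid kernels are factors}
Let $K_N(A,\rho_N)$ be a positive matrix of trace at most $1$, depending on a matrix and on a labeling of the sites. We call it \emph{rigid} if two conditions hold. It is equivariant under permutations of the sites. It is also uniformly continuous in Hilbert-Schmidt norm, uniformly in $N$, when $A$ varies in $\|\cdot\|_\square$ with $\|A\|$ bounded and $\rho_N$ varies in normalized Hamming distance. The following lemma is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $A$ be given by eq.~\eqref{eq:recipe}, with $\rho=b$ in the absolute case, and let $K_N$ be rigid. Every subsequence has a further subsequence along which $K_N$ converges to a positive operator $K$ of trace at most $1$ on $L^2(\cG)\subseteq L^2(\Omega')$, in the following sense. For each $\eps>0$, some finite sum $\sum c_if_i\otimes f_i'$ is within $\eps$ of $K$, and its realization is within $\eps+o(1)$ of $K_N$, in (mean) Hilbert-Schmidt norm.
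\end{lemma}

\paragraph{The regularized posterior}
Let $\mu$ be a law for a hidden array $Y\in(\RR^l)^N$, which we allow as an input of the programs. Let $\Delta'(Y,A,\rho_N)\ge0$ be a bounded, permutation-invariant penalty, uniformly continuous in $(A,\rho_N)$ in the above sense, uniformly in $Y$. For $\gamma,\lambda\ge0$ put
\begin{equation}\label{eq:Phi}
\Phi(\mu)=-\frac{H(\mu|\mu_G)}N-\gamma\int\Delta'\mathrm d\mu-\lambda\|K(\mu)\|_\HS^2,\qquad
K(\mu)=\sum_j2^{-j}\int\EE_w[f_j\otimes f_j]\,\mathrm d\mu .
\end{equation}
This functional is strictly concave and upper semicontinuous, with compact upper level sets. It has a unique maximizer $\mu^*$, and
\begin{equation}\label{eq:concave}
\Phi(\mu)\le\Phi(\mu^*)-\lambda\|K(\mu)-K(\mu^*)\|_\HS^2 .
\end{equation}
For vectors bounded by $1$ we have
\begin{equation}\label{eq:progcont}
\|Af-A'f'\|_1\le\|(A-A')f'\|_1+\|A\|\,(2\|f-f'\|_1)^{1/2}.
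\end{equation}
So programs are uniformly continuous in $A$, and so are $K(\mu)$ and $\Phi(\mu)$, uniformly in $\mu$. By eq.~\eqref{eq:concave}, $K(\mu^*)$ is rigid when $\lambda>0$.

\subsection{Proof of part (a)}

Let $(Y,A)$ be planted. It suffices to prove the bound along a subsequence of any given subsequence. Put $a_N=N^{-1}\EE H(\mathrm{Law}(Y|A)|\mu_G)$. By Lemma~\ref{lem:plant},
\begin{equation}\label{eq:chain}
H[A]+Na_N\le N(I(\pi)+o(1)).
\end{equation}
Given any $(Y,A)$, compute vectors $e_j,\zeta_j$ recursively from eq.~\eqref{eq:innov}, with the functions and the coefficients of $\pi$. Let $\Delta'$ be the bounded-Lipschitz distance from the resulting empirical law to $\pi$. It tends to $0$ for the planted pair.

\paragraph{Step 1: an almost posterior with a convergent kernel}
Let $V_N(\gamma,\lambda)=\EE\max\Phi$. Testing with the posterior gives
\begin{equation}\label{eq:Vlow}
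0\ge V_N(\gamma,\lambda)\ge-a_N-\lambda-o(1).
\end{equation}
Pass to a subsequence along which $V_N\to V$ at all rational parameters, and let $V(\lambda)=\lim_{\gamma\to\infty}V(\gamma,\lambda)$. This function is convex and $1$-Lipschitz. So $q(\lambda)=[V(0)-V(\lambda)]/\lambda$ increases to some $q_0$ as $\lambda\downarrow0$.

Let $\lambda_i=1/i$. Choose $\gamma_i\uparrow\infty$ with $V(\gamma_i,\lambda)\le V(\lambda)+\lambda_i^2$ for $\lambda\in\{0,\lambda_i\}$. Let $\mu_i$ be the corresponding maximizer, and $K_i=K(\mu_i)$. Testing the problem at $\lambda=0$ with $\mu_i$ gives $\limsup_N\EE\|K_i\|_\HS^2\le q_0+\lambda_i$. For $i'>i$, eq.~\eqref{eq:concave} applied to $\mu_{i'}$ then gives
\[
\lambda_i\limsup_N\EE\|K_i-K_{i'}\|_\HS^2\le V(\lambda_i)+\lambda_i^2-V(\lambda_{i'})+\lambda_i(q_0+\lambda_{i'}).
\]
As $i'\to\infty$, the right side tends to $\lambda_i[q_0-q(\lambda_i)+\lambda_i]$.

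Let $\mu=\mu_{i(N)}$ with $i(N)\to\infty$ slowly, and draw $Y'$ from $\mu$. Then $K_N=K(\mu)$ is approximated arbitrarily well by the rigid kernels $K_i$. By eqs.~\eqref{eq:chain} and~\eqref{eq:Vlow}, $\Delta'(Y',A)\to0$ and
\begin{equation}\label{eq:budget}
H[Y',A]=H[A]+\EE H(\mu|\mu_G)\le N(I(\pi)+o(1)).
\end{equation}

\paragraph{Step 2: the pair $(Y',A)$ is planted}
Run the queries of $\pi$ on $(Y',A)$, as in Appendix~\ref{app:cost}. We call \emph{transcript} the array $Y'$ together with the answers. Its empirical law tends to $\pi$. By the last paragraph of Appendix~\ref{app:cost}, the transcript alone has relative entropy at least $N(I(\pi)-o(1))$.

By eq.~\eqref{eq:budget} and the chain rule, given the transcript, the unexplored block of $A$ has mean relative entropy $o(N)$ with respect to the GOE. Talagrand's inequality couples it, up to $o(1)$, with a GOE block independent of the transcript. Now match the sites of the transcript with those of an independent sample of the seed. The queries then agree up to $o(1)$ in $L^2$, and the innovations up to $o(1)$ in $L^1$. Since $\|f\otimes g\|_\square\le\|f\|_1\|g\|_1$, we obtain a relabeled planted matrix $A^\circ$ with $\|A-A^\circ\|_\square\to0$.

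Thus $(Y',A)$ realizes $\Omega_\pi$, and $K_i(A)-K_i(A^\circ)\to0$. By Lemma~\ref{lem:rigid} and Step 1, $K_N$ converges in this realization, along a subsequence, to an operator $K$ on $L^2(\cG)$. Let $\cB$ be the factor generated by $b$ and the range of $K$.

\paragraph{Step 3: every $f\perp L^2(\cB)$ is diffuse}
Let $P_\theta$ be the spectral projection of $K_N$ on $[\theta,1]$. Since $Kf=0$, we have $\|P_\theta f_N\|_2\le\|K_Nf_N\|_2/\theta\to0$. Approximate $f$ in $L^2$ by a finite combination $\tilde f$ of programs. By eq.~\eqref{eq:Phi}, $\EE[\tilde f\otimes\tilde f|A]\preceq C_{\tilde f}K_N$. Hence $\EE\la\tilde f,(1-P_\theta)v\ra^2\le C_{\tilde f}\theta$ for every conditionally independent unit vector $v$. Let $\theta\to0$, and then $\tilde f\to f$.

\paragraph{Step 4: the matrix determines $\cB$}
Call $f$ \emph{visible} if, for each $\eps>0$, there is a list of boundedly many $A$-measurable vectors such that $f_N$ is within $L^1$ distance $\eps$ of the list with probability at least $1-\eps-o(1)$.

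Let $Kf=2\theta f$ with $\theta>0$. Then $f_N$ is within $o(1)$ of the range of $P_\theta$, which depends only on $A$ and has dimension at most $1/\theta$. So $f$ is visible. Visibility is preserved by Lipschitz functions, by $L^2$ limits and, after truncation, by $T$. Hence all of $L^2(\cB)$ is visible.

For a finite $\cB$-measurable partition $\rho$, we can encode $k$ copies by the list, $k$ indices, and the sites where each copy differs from its element of the list. This gives
\[
\lim_{k\to\infty}\limsup_N\frac1{kN}\Ent(\rho_N^1,\dots,\rho_N^k)=0 .
\]
Also $H[s^1,\dots,s^k,A]\le H[A]+k\EE H(\mu|\mu_G)$, and $H[A]=O(N)$. Lemma~\ref{lem:cost}(ii) with $k\to\infty$ thus yields $\liminf N^{-1}\EE H(\mu|\mu_G)\ge I(\cB)$. By eq.~\eqref{eq:budget},
\[
\limsup N^{-1}H[A]\le I(\pi)-I(\cB)\le\defect(\pi).\tag*{\qed}
\]

\subsection{Explorations of almost maximal cost}

\begin{lemma}[Embedding]\label{lem:embed}
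Let $(\Omega,T)$ be a system and $\eps>0$.
\begin{itemize}
\item[(i)] Let $\pi$ be a planting obtained by exploring $\Omega$, with $I(\pi)\ge I(\emptyset)-\eps$. Its completion can be defined on $\Omega$ so that $\|(T-T_\pi)f\|_2\le6\sqrt\eps\|f\|_2$ on $L^2(\Omega_\pi)$.
\item[(ii)] Take an exploration over $\cB$ of finite cost at least $I(\cB)-\eps$. For $\rho$ fine enough, its relative completion $(\Omega',T')$ can be defined on $\Omega$ so that $\|(T-T')f\|_2\le7\sqrt\eps\|f\|_2$ on $L^2(\Omega')\ominus L^2(\rho)$. Its variable $s$ tends to that of $\Omega$ in $L^2$ as $\rho\uparrow\cB$.
\end{itemize}
In both cases the noise of the completion is a shift of the noise of $\Omega$, by an amount independent of $\rho$.
\end{lemma}

\begin{proof}
We have $D(\zeta_j|\cF_j)\ge\frac12\|\EE[\zeta_j|\cF_j]\|_2^2\ge\beta_j^2/2$. So each term of the sum in eq.~\eqref{eq:cost} is at least $\frac12D(\zeta_j|\cF_j)$. Every continuation of the exploration therefore has $\sum_{j>J}D(\zeta_j|\cF_j)\le2\eps$.

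(i) We construct the completion inductively. Its next query $e_j$ is a function of variables already constructed and of new noise. Make this query in $\Omega$, and let $\zeta_j$ be the innovation. Let $\zeta'_j$ be its monotone transport to $\mu_G$, conditionally on $\cF_j$. Then $\zeta_j'$ is standard Gaussian and independent of $\cF_j$, and we take it as the innovation of the completion. For $j\le J$ put $\zeta_j'=\zeta_j$.

By Talagrand's inequality $\sum_j\|\zeta_j-\zeta'_j\|_2^2\le4\eps$. For a finite sum $f=\sum a_je_j$, eq.~\eqref{eq:innov} reads
\begin{equation}\label{eq:three}
Tf=\sum_ja_j\zeta_j+\sum_j\la\zeta_j,f\ra e_j-\sum_ja_j\la\zeta_j,e_j\ra e_j .
\end{equation}
Replacing $\zeta$ by $\zeta'$ gives $T_\pi f$, and changes each of the three sums by at most $2\sqrt\eps\|f\|_2$.

(ii) Let $z=(s,(e_j,\zeta_j)_{j\le J})$. By martingale convergence, $\EE\,W_2(\mathrm{Law}(z|\rho),\mathrm{Law}(z|\cB))^2\to0$ as $\rho\uparrow\cB$. Using one new noise variable and an optimal coupling, construct $z'$ with $\mathrm{Law}(z'|\cB)=\mathrm{Law}(z|\rho)$ and $\|z-z'\|_2\to0$. We take $(\rho,z')$ as the seed.

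Its queries $e'_1,\dots,e_J'$ are orthonormal and orthogonal to $L^2(\cB)$. There is an orthogonal operator $U$, equal to the identity on the complement of the $e_j,e_j'$ with $j\le J$, such that $Ue_j'=e_j$ and $\|U-1\|\to0$.

Now proceed as in (i), making the query $Ue_j'$ in $\Omega$ when the completion asks for $e_j'$. All the variables constructed are independent of $\cB$ given $\rho$. So $e_j'\perp L^2(\rho)$ implies $e'_j\perp L^2(\cB)$, and $Ue_j'$ is an admissible query. In eq.~\eqref{eq:three}, $U$ adds an error $O(\|U-1\|)\|f\|_2$, with a constant depending only on $J$, $\eps$ and $\|T\|$.
\end{proof}

\subsection{Proof of part (b)}

By Lemma~\ref{lem:cost}(i), $I:=I(\emptyset)\le C$. There is also $\eps_1>0$ such that, for any vector $\tilde s$ coupled with $A$ and along any subsequence,
\begin{equation}\label{eq:firstmoment}
\limsup\EE\Delta(\tilde s,A)\le\eps_1\quad\Longrightarrow\quad\liminf N^{-1}H[\tilde s,A]\ge I-\eps/2 .
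\end{equation}
Otherwise a diagonal sequence would converge to $\Omega$ and contradict Lemma~\ref{lem:cost}(i).

Let $\eps_2$ be small. Take a planting with $I-\eps_2\le I(\pi)\le I$, and embed its completion $(\Omega',T')$ in $\Omega$ by Lemma~\ref{lem:embed}(i). It remains to show that every factor $\cB$ of $\Omega'$ has $I(\cB)\ge I-\eps$. We may assume that $I(\cB)<\infty$. We shall find in $A$ configurations that resemble $s$, at an entropy cost close to $I(\cB)$, and then apply eq.~\eqref{eq:firstmoment}.

Below, ``small'' means tending to zero when $N\to\infty$, then $\tau$ is refined, then $\gamma\to\infty$, then $\rho\uparrow\cB$, and finally $\eps_2\to0$. The last limit will be uniform in $\cB$.

\paragraph{Step 1: the relative model}
Take an exploration of $\Omega'$ over $\cB$ of cost at least $I(\cB)-\eps_2$. Embed its relative completion $(\Omega'',T'')$ in $\Omega'$ by Lemma~\ref{lem:embed}(ii). For $f\in L^2(\Omega'')$,
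\begin{equation}\label{eq:close}
\|(T-T'')f\|_2\le13\sqrt{\eps_2}\,\|f\|_2+\|(1-P_\rho)T'P_\rho f\|_2 .
\end{equation}
Let $f_j,f'_j,f_j''$ be the $j$-th program in the three systems, all run with the noise of $\Omega''$. Shifting the noise does not change $\EE_\Omega f_j$, by exchangeability at finite $N$.

Since $\cB$ is invariant, $(1-P_\rho)T'P_\rho f_j'\to0$ as $\rho\uparrow\cB$. By induction on programs, $\|f_j-f_j'\|_2$, $\|f_j-f_j''\|_2$ and $\|(1-P_\rho)T'P_\rho f_j''\|_2$ are small for each $j$.

\paragraph{Step 2: configurations in the relative model}
Let $(A'',\rho_N)$ be the relative planted matrix and its labels. Let $\mu$ maximize eq.~\eqref{eq:Phi} for $Y=s$, with $\lambda=\eps/4$ and
\[
\Delta'=\EE_w\sum_j2^{-j}\sum_{\text{cells }c}\big|\la f_j(s,w,A''),\one_{\rho_N=c}\ra-\EE[f_j''\one_{\rho=c}]\big| .
\]
Testing with the posterior and using Lemma~\ref{lem:plant}, we find that $\EE\int\Delta'\mathrm d\mu$ is small and that
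\begin{equation}\label{eq:jensen}
\EE H(\mu|\mu_G)\le N\big(I(\cB)+\eps/4+o(1)\big).
\end{equation}
By Lemma~\ref{lem:rigid}, $K_N=K(\mu)$ converges along a subsequence to a trace-class operator $K$ on $L^2(\Omega'')$. Take a finite partition $\tau$ of $\Omega''$ refining $\rho$. Then $\Tr[(1-P_\tau)K]\to0$ as $\tau$ is refined.

\paragraph{Step 3: aligning $A$ with $A''$}
Refine $\tau$ to a finite partition $\tau'$ of $\Omega''$ such that $\|(1-P_{\tau'})T''P_\tau\|$ is small. Since $\Omega''$ is defined on $\Omega$, both $A$ and $A''$ realize $\tau'$. After changing $o(N)$ labels, permute the sites of each matrix so that its labeling becomes one fixed labeling with the prescribed $b$. Choose the permutation as a function of the labeling.

At most $|\tau'|^N$ permutations occur. So the permuted $A$ has density at most $N^2|\tau'|^N$ with respect to the GOE. The same holds for the permuted matrix $W$ of eq.~\eqref{eq:recipe}, and $\|A''-W\|_\HS$ is bounded w.h.p. By Talagrand's inequality and gluing, we can couple the permuted matrices so that $R=A-A''$ has $\|R\|_\HS$ bounded in probability. This bound depends on $\tau'$, but $\|R\|\le3+\|A''\|$ does not.

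\paragraph{Step 4: the transfer}
Draw $\tilde s$ from $\mu$, and let $v_j=f_j(\tilde s,w,A'')$. Let $P$ project on the vectors that are constant on the cells of $\tau$. We bound $RPv_j$ and $R(1-P)v_j$ separately.

Regard $Pv_j$ as a $\tau$-measurable function bounded by $1$. By the alignment of $\tau'$, $\|RPv_j\|_1$ is at most $\|(T-T'')Pv_j\|_2$ plus a small error. Because $\Delta'$ is small, $P_\rho Pv_j$ is close to $P_\rho f_j''$. By eq.~\eqref{eq:close} and Step 1, $\|RPv_j\|_1$ is small.

For the other part, let $\hat K_N$ realize a finite-rank spectral truncation of $K$. Then
\begin{align*}
\sum_j2^{-j}\EE_{\tilde s,w}\|R(1-P)v_j\|_2^2&=\Tr\big[R(1-P)K_N(1-P)R\big]\\
&\le\|R\|^2\Tr\big[(1-P)\hat K_N\big]+\|R\|_\HS^2\,\|K_N-\hat K_N\|.
\end{align*}
The first term is at most $\|R\|^2\Tr[(1-P_\tau)K]+o(1)$, which is small. The second can be made arbitrarily small in probability, because the truncation is chosen after $\tau'$.

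Hence each $\|Rv_j\|_1$ is small. By eq.~\eqref{eq:progcont}, with $\|A\|\le3$, and by induction, $f_j(\tilde s,w,A)$ is close to $v_j$. The average of $v_j$ is close to $\EE f_j''$, and so to $\EE_\Omega f_j$. For suitable parameters we therefore have $\limsup\EE\Delta(\tilde s,A)\le\eps_1$.

Undo the permutation of $A$. By convexity of the entropy and eq.~\eqref{eq:jensen},
\[
H[\tilde s,A]\le2\ln N+N\big(I(\cB)+\eps/4+o(1)\big).
\]
Comparing with eq.~\eqref{eq:firstmoment} gives $I(\cB)\ge I-\eps$. This ends the proof of Theorem~\ref{thm:quiet}.\qed

\appendix
\section{Technical steps of the proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

We treat both parts together, with $k=1$ and $\rho=b$ for part (i). Take an exploration of cost larger than $c>0$. Its $j$-th term equals $D(g_j|\cF_j)+\beta_j^2/4$, where $g_j=\zeta_j-\beta_je_j$.

By the Donsker-Varadhan formula and density, there are a finite partition $\rho$ and bounded Lipschitz functions $\theta_0(s;\rho)$ and $\theta_j(g;\rho,s,w,\zeta_{<j})$ with two properties. Each $e^{\theta_j}$ has $\mu_G$-integral $1$ in its first argument, and
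\begin{equation}\label{eq:DV}
\EE\theta_0+\sum_j\big[\EE\theta_j(g_j;\cdot)+\beta_j^2/4\big]>c .
\end{equation}
Approximate $e_J,e_{J-1},\dots,e_1$, in this order, by bounded Lipschitz functions of $(\rho,s,w,\zeta_{<j})$, refining $\rho$ if needed. Take each $L^2$ error small compared with the constants already chosen. Running these functions in $\Omega$, with orthonormalization, changes all the variables arbitrarily little. By eq.~\eqref{eq:DV} the new exploration has cost larger than $c$. This proves the second claim of (i).

Now run these functions on $A$, for the replicas $a=1,\dots,k$ in turn. At step $(a,j)$, orthonormalize the proposed vector against all earlier queries, of all replicas, to obtain $\hat e$. Let $\zeta^a_j$ be the component of $A\hat e$ orthogonal to the earlier queries, and let $h^a_j=\la\hat e,A\hat e\ra$. Let $g^a_j$ be $\zeta^a_j-h^a_j\hat e$ plus an independent standard Gaussian vector in the span of the queries made so far. This last vector has norm $o(1)$. Put
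\[
\Theta=\sum_a\Big[\la\theta_0(s^a;\rho^a)\ra+\sum_j\Big(\la\theta_j(g_j^a;\cdot)\ra+\frac{\beta_jh_j^a}2-\frac{\beta_j^2}4\Big)\Big].
\]
Under the reference law, for any fixed labelings $\rho^a$ and given the past, $g^a_j$ is standard Gaussian and $h_j^a$ is an independent $\mathcal N(0,2/N)$. So $\EE e^{N\Theta}=1$, and $\{\Theta>kc\}$ has probability at most $e^{-kNc}$.

Under the actual law, we claim that $\hat e$ and $\zeta_j^a$ are close to the realizations of $e_j$ and $\zeta_j$ in replica $a$. Precisely, each error is the sum of a vector that is small in $L^2$, uniformly in $k$, and of a vector that is $o(1)$ in $L^1$. This follows by induction from three remarks.
\begin{itemize}
\item Both $e_j$ and $Te_j$ are orthogonal to $L^2(\cB)$, hence diffuse. Their projections on the queries of earlier replicas vanish.
\item Projections do not increase $L^2$ errors. They keep $o(1)$ errors in $L^1$ of size $o(1)$, because the queries are bounded vectors.
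\item Bounded Lipschitz functions turn small $L^1$ errors into small $L^2$ errors.
\end{itemize}
By eq.~\eqref{eq:DV}, $\Theta>kc$ w.h.p. So the relative entropy conditionally on the labelings is at least $kNc-o(N)$. Conditioning increases a relative entropy by at most the Shannon entropy of the conditioning variable, and the independent noise contributes nothing. This proves (i) and (ii).

For a planting no approximation of the queries is needed, and $\Theta$ depends only on the transcript and on independent Gaussians. Thus a transcript whose empirical law tends to $\pi$, with $\|A\|$ bounded, has relative entropy at least $N(I(\pi)-o(1))$.\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

\paragraph{Reduction to a function of $W$}
Approximate the $e_j$ and $g_j$ of the seed in $L^2$ by functions of a finite partition refining $\rho$. We call its cells \emph{colors}. Changing $o(N)$ sites, we can assume that the color classes are deterministic, with sizes of order $N$. These changes move $A$ by an arbitrarily small amount in operator norm.

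So $K_N$ is arbitrarily close to a matrix $F(W)$ of trace norm at most $1$, equivariant under color-preserving permutations. On $\{\|W\|\le3\}$, $F$ is uniformly continuous from the operator norm to the Hilbert-Schmidt norm.

In time $h$ the Ornstein-Uhlenbeck flow moves $W$ by $O(\sqrt h)$ in operator norm. Hence, for $h$ small, the Hermite components of $F$ of degree above $1/h$ have small total mean square norm.

By equivariance, the remaining part of $F$ is a finite sum $\sum_\Gamma c_\Gamma Z_\Gamma$ with $|c_\Gamma|\le1$. Here $\Gamma$ is a colored multigraph, with loops allowed, with two possibly equal roots $o,o'$, and with no other isolated vertex. The matrix $Z_\Gamma$ is the normalized sum, over the injective color-preserving placements $i$ of $\Gamma$, of the matrix unit $E_{i_oi_{o'}}$ times the Hermite polynomial of the entries of $W$ on the edges. We show that $c_\Gamma\to0$ unless $\Gamma$ consists of two disjoint trees, each containing one root.

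\paragraph{Decoupling}
Let $\Gamma$ have vertex set $\mathcal V$ and edges $l=1,\dots,p$. Write $W=p^{-1/2}\sum_lW_l$ with independent GOE matrices $W_l$. Choose disjoint sets $I_v$ of sites, of size of order $N$ and of the color of $v$. Put
\[
\tilde Z_\Gamma=N^{-|\mathcal V|/2}\sum_{i\in\prod_vI_v}E_{i_oi_{o'}}\prod_{l=\{v,v'\}}\sqrt N(W_l)_{i_vi_{v'}} .
\]
The conditional expectation of each product given $W$ is a positive multiple of the corresponding Hermite polynomial. So $\EE\la F,\tilde Z_\Gamma\ra_\HS$ equals $c_\Gamma$ times a factor bounded above and below. Also $\EE\|\tilde Z_\Gamma\|_\HS^2=O(1)$.

\paragraph{Connected roots}
Suppose that $o$ and $o'$ lie in the same component. Expand $\EE\Tr(\tilde Z\tilde Z^\intercal)^2$ by Wick's formula, as a sum over four placements. Each edge imposes a pairing of the four placements at both of its endpoints. The trace imposes two different pairings at $o$ and $o'$.

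Every vertex thus carries at most two distinct sites. On a path from $o$ to $o'$, some vertex receives two different pairings and carries only one site. Therefore $\EE\|\tilde Z_\Gamma\|^4=O(1/N)$. Since $F$ has trace norm at most $1$, we get $c_\Gamma\to0$.

\paragraph{A component without a root}
Then $\tilde Z_\Gamma$ has a scalar factor that is linear in some $W_l$. Given the other matrices, remove from $W_l$ its component along this one linear form. This changes $W$ by $O(N^{-1/2})$, and so changes $F$ by $o(1)$. The new $F$ is uncorrelated with $\tilde Z_\Gamma$. Hence $c_\Gamma\to0$.

\paragraph{A cycle}
Suppose that there are two components, and that an edge $l$ lies on a cycle in the component of $o$. Loops and double edges count as cycles. Then $\tilde Z_\Gamma=\psi\otimes\psi'$ with $\psi,\psi'$ independent. Given the other matrices, $\psi=\Lambda G$, where $G$ is the standard Gaussian vector formed by the relevant entries of $W_l$, and $\Lambda$ is a linear map into $\RR^N$.

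Let $Q$ be the spectral projection of $\Lambda^*\Lambda$ on $[\theta,\infty)$. As $\Lambda$ has rank at most $N$, we have $\EE\|\Lambda(1-Q)G\|_2^2\le\theta$. The covariance of $QG$ is at most $\Lambda^*\Lambda/\theta$. Viewing these vectors as matrices, we get
\[
\EE\|N^{-1/2}QG\|\le\theta^{-1/2}\,\EE\|N^{-1/2}\Lambda^*g\|,\qquad g\sim\mu_G\text{ on }\RR^N .
\]
The matrix $N^{-1/2}\Lambda^*g$ is itself a decoupled diagram, up to a constant. Its graph is the component of $o$ with $l$ removed, rooted at the endpoints of $l$, with $g$ acting as a loop at $o$. These roots are connected because $l$ lay on a cycle. So the right side tends to $0$.

Removing $QG$ from $W_l$ therefore changes $F$ by $o(1)$, and leaves it uncorrelated with $(\Lambda QG)\otimes\psi'$. Thus $\limsup|c_\Gamma|=O(\sqrt\theta)$ for every $\theta>0$.

\paragraph{Two trees}
Give the sites independent uniform labels $\chi_i\in\mathcal V$, as in color-coding \cite{AYZ}. Let $I_v$ be the set of sites with label $v$ and the color of $v$. From the leaves upwards, define
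\[
\psi_v=\one_{I_v}\prod_{v'\text{ child of }v}W\psi_{v'} .
\]
Then $Z_\Gamma$ is a convergent multiple of $\EE_\chi[\psi_o\otimes\psi_{o'}]$. An average over $k$ independent labelings approximates this expectation with error $O(k^{-1/2})$. Different edges use disjoint blocks of $W$, so the entries of $\psi_v$ have bounded moments and can be truncated.

Only $\Pi_JW\Pi_J$ enters eq.~\eqref{eq:recipe}. We may therefore generate the labels $\chi$, and the finitely many Gaussian vectors that complete $\Pi_JW\Pi_J$ to $W$, from the digits of $w_0$. Up to $o(1)$ in norm, $W-A$ is then a finite-rank operator built from realized $\cG$-measurable variables. By Lemma~\ref{lem:plant}(i), each $\psi_v$ realizes an element of $L^2(\cG)$.

Along a subsequence all coefficients converge. We obtain finite-rank operators on $L^2(\cG)$ whose realizations approximate $K_N$ arbitrarily well. Hilbert-Schmidt norms of realizations converge, so these operators form a Cauchy sequence. Its limit $K$ satisfies $\la f,Kf\ra=\lim\la f_N,K_Nf_N\ra$. It is therefore positive, with trace at most $1$.\qed

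\subsection{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

We use strong asymptotic freeness \cite{FSW} in the following form. Consider a self-adjoint polynomial in a GOE matrix and in the coordinate projections on finitely many classes with positive limiting proportions. Its spectrum lies w.h.p.\ in any given neighborhood of the support of its limiting spectral law.

The vector $w_1\one_X$ is independent of the planted pair. Its spectral measure for the Hessian is thus asymptotically proportional to the empirical spectral law. By Lemma~\ref{lem:plant}(i) it also converges to the spectral measure of $w_1\one_X\perp x$ for the Hessian of $\Omega_\pi$, which is supported in $[\delta,\infty)$. This proves the claim on the support.

For the stability, run eq.~\eqref{eq:recipe} through enough steps that $d$ is nearly a function of the variables revealed. Then approximate $x$, $d$, the $e_j$ and the $g_j$ by functions of finitely many colors, as in Appendix~\ref{app:rigid}. The errors can be as small as we wish. By the argument of Lemma~\ref{lem:geom}(i), it suffices to treat this colored model, whose limit satisfies eq.~\eqref{eq:stable} with $\delta/2$. Let $\lambda(S)$ be the smallest eigenvalue on $x^\perp$ of its Hessian with weights $d^S$.

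First let $S$ be drawn from the noise, with a fixed positive density in each color and total density at most $\delta/2$. The Hessian differs from
\[
\mathsf Q=(N/m)\,\one_XW\one_Md^SW\one_X-t\one_X
\]
by $o(1)$ plus an operator of bounded rank, whose range is spanned by realized vectors. As above, the limiting spectral law of $\mathsf Q$ on $\RR^X$ is supported in $[\delta/2,\infty)$. By strong freeness, $\mathsf Q\succeq\delta/3$ on $\RR^X$ w.h.p.

An eigenvector of the Hessian with eigenvalue $\lambda\le\delta/4$ is then, up to $o(1)$, the image under $(\mathsf Q-\lambda)^{-1}$ of a bounded combination of these realized vectors and of $x$. Approximate the resolvent by polynomials. The eigenvector is then arbitrarily close to a bounded combination of finitely many realized vectors. On such combinations the quadratic form converges to that of the limit, which is at least $\delta/2$ on $x^\perp$. This is a contradiction, so $\lambda(S)>\delta/4$ w.h.p.

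Every set of at most $\delta m/4$ samples is w.h.p.\ contained, after a color-preserving permutation, in one of finitely many such random sets. Since $\lambda(S)$ decreases with $S$, its median is at least $\delta/4$, uniformly over these sets.

On $\{\|W\|\le3\}$, $\lambda(S)$ is Lipschitz in $W$. As $\|T_\pi\|\le3$, the Lipschitz constant depends only on $\ell$ and $\alpha$. So $\PP[\lambda(S)<\delta/8,\ \|W\|\le3]\le e^{-c\delta^2N}$, with $c=c(\ell,\alpha)>0$. A union bound covers all sets of at most $2\delta'm$ samples, for some $\delta'\le\delta/16$ depending only on $\delta,\ell,\alpha$. Undoing the approximations gives $\delta'$-stability.\qed

\end{document}
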